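# Soft Attention Transformers and Arrangements of Quadrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which semialgebraic sets are decided exactly by recursive softmax transformers with dot-product attention, feedforward networks, sign gates and arbitrary real weights. They are the unions of cells of finitely many quadrics, which are also the semialgebraic sets decided by linear BSS-machines with degree-2 branching. Each of them can be decided in a single iteration, while no number of layers or iterations suffices to decide $y\ge x^3$. Our main tool is a theorem that replaces all softmax weights by constants. It also gives an unconditional $\Omega(n\log n)$ lower bound on continuous chain of thought for causal softmax transformers with circuit activation functions.

## 1 Introduction

Transformers that may iterate are universal on strings. Pérez et al. [2021] proved this for hard attention, and Yin and Gao [2026] for softmax decoders that feed back hidden vectors instead of tokens. For real inputs, Ehrmuth [2026] compared such recursive transformers to the machines of Blum, Shub, and Smale [1989]. With hard attention, circuit activation functions correspond to general BSS-machines, and feedforward networks correspond to linear BSS-machines with degree-2 branching. Bergsträßer et al. [2024] studied hard attention on numerical data without recursion.

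Lower bounds for exact computation with exponentials usually come from counting connected components or sign patterns. Examples are Grigoriev and Vorobjov [1996] for computation trees, Karpinski and Macintyre [1997] for sigmoid networks and Dooley et al. [2026] for softmax transformers. These bounds weaken as the number of exponentials grows, and they say nothing when the running time is unbounded.

**Motivation** Ehrmuth [2026] asks whether her equivalences have analogues for soft attention. She suggests that some kinds of BSS-machines could be simulated or approximated once sign gates are added. It is not clear which kinds. With feedforward networks and hard attention, all vectors are piecewise affine in the input, and this is where the degree 2 comes from. A soft head multiplies its values by weights that depend on the input. It can approximate products arbitrarily well, and the exponential function satisfies exact identities. A deep or recursive transformer might combine these to decide polynomial inequalities of any degree.

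**Main Results** We show that it cannot, and we identify what it can do. For a semialgebraic set $L\subseteq\mathbb R^n$ and transformers with feedforward networks, sign gates and dot-product attention, the following are equivalent (Theorem 4.2):

- a recursive transformer with any mixture of soft and hard heads decides $L$,
- $L$ is a union of cells of finitely many polynomials of degree at most 2,
- a transformer with only soft heads decides $L$ in one iteration,
- a linear BSS-machine with degree-2 branching decides $L$.

The same holds for attention functions of any degree $k\ge 2$, so the degree gives a strict hierarchy. Soft attention is nevertheless stronger than hard attention when time is bounded or when one transformer must handle all input lengths (Section 5).

The upper bound comes from a *freezing theorem* (Theorem 3.4). It says that an algebraic decision boundary of a softmax computation is already visible when the attention weights are replaced by constants. This also transfers algebraic lower bounds to softmax transformers with circuit activation functions. We give an explicit inequality of degree $2n$ in $n$ variables for which causal decoders need $\Omega(n\log n)$ iterations (Theorem 6.2). For comparison, Amiri et al. [2025] prove linear lower bounds for hard attention over finite alphabets. Our bounds concern exact answers on all real, or all rational, inputs and do not apply to finite alphabets.

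The freezing theorem rests on the functional Schanuel theorem of Ax [1971]. Its first step, Lemma A.1, is a standard type of consequence, close to the structure theorem of Risch [1979]. Following a generic boundary point through a computation is a classical method for algebraic machines, see Cucker et al. [1994]. Approximating polynomials by smooth activations with small arguments is also classical, see Pinkus [1999].

**Organization** Section 2 fixes the models and Section 3 presents the freezing theorem. Section 4 contains the matching construction and the equivalence. Section 5 separates soft from hard attention, and Section 6 treats circuit transformers. The proofs are in Appendices A to D.

## 2 Preliminaries

Polynomials have real coefficients, $|x|$ is the Euclidean norm and inputs have length $n\ge1$. The function $\operatorname{sign}$ takes the values $-1,0,1$.

### 2.1 Algebra

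A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Such a set has finitely many connected components. Every set that is first-order definable from semialgebraic sets is semialgebraic.

**Definition 2.1.** Let $\mathcal P$ be a finite set of polynomials. A *sign class* of $\mathcal P$ is a non-empty set obtained by prescribing the sign of each $p\in\mathcal P$. The *cells* of $\mathcal P$ are the connected components of its sign classes.

A set is a union of cells if and only if its characteristic function is locally constant on every sign class.

**Definition 2.2.** A *patch* of dimension $\delta\geq 0$ is a submanifold of $\mathbb R^n$ that is the image of $(0,1)^\delta$ under a semialgebraic analytic diffeomorphism.

The analytic functions on a patch form an integral domain. The coordinate functions generate a field of transcendence degree $\delta$ over $\mathbb R$.

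**Fact 2.3** (Bochnak et al. [1998], 2.9.10, 2.6.2 and 4.5.1).

1. *Every semialgebraic set is a finite union of patches.*
2. *A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $c(1+|x|^2)^a$ for some $c$ and $a$.*
3. *An irreducible polynomial that takes both signs has a real zero with non-zero gradient.*

**Theorem 2.4** (Ax [1971], Theorem 3). *Let $u_1,\dots,u_l$ be analytic functions on $(0,1)^\delta$ such that no non-trivial rational linear combination of them is constant. Let $\rho$ be the generic rank of their Jacobian. Then $\mathbb R(u_1,\dots,u_l,e^{u_1},\dots,e^{u_l})$ has transcendence degree at least $l+\rho$ over $\mathbb R$.*

### 2.2 Transformers

We use the model of Ehrmuth [2026] over $\mathbb R$.

**Definition 2.5.** A *transformer* of dimension $d$ extends its input $X_1,\dots,X_{N-1}\in\mathbb R^d$ by $X_N=0$ and sets $Y_i=f^{\rm in}(X_i)+f^{\rm pos}(i,N)$. It then applies a fixed number of layers. Each head of a layer computes scores $a_{ij}=f^{\rm att}(Y_i,Y_j)$ and returns $\sum_j w_{ij}Y_j$ at position $i$. An activation function maps $Y_i$ and the results of the heads to the new $Y_i$.

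A *soft* head uses $w_{ij}=e^{a_{ij}}/\sum_{j'}e^{a_{ij'}}$. A *hard* head selects the leftmost maximal score or averages over all maximal scores. A *masked* head only uses the positions $j\le i$. The *integer positional embedding* writes $i$ into one coordinate.

**Definition 2.6.** In a *circuit transformer*, the input embedding, the activation functions and the attention functions are circuits over $+,\times,\operatorname{sign}$ and real constants. In a *feedforward transformer of degree $k$*, the input embedding and the activation functions are feedforward networks with real weights and with ReLU and sign gates, and the attention functions are polynomials of degree at most $k$. In both cases, the positional embedding is arbitrary and all kinds of heads may be mixed.

Every feedforward transformer is a circuit transformer. Dot-product attention functions are the bilinear ones, so they have degree at most 2.

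### 2.3 Recursion

An input $x\in\mathbb R^n$ is written into the value coordinates of $n$ otherwise zero vectors. In **R**-recursion, the whole output of an iteration is the next input. In **S**-recursion, only the last output vector is appended to the previous input. The computation stops when the halting coordinate of the last vector is non-zero. Its result consists of the values of those vectors whose trim coordinate is non-zero.

**Definition 2.7.** A recursive transformer *decides* $L\subseteq\mathbb R^n$ if it stops on every $x\in\mathbb R^n$, with result 1 for $x\in L$ and 0 otherwise. No common bound on the number of iterations is required. A *causal decoder* uses **S**-recursion, masked heads only and a positional embedding that does not depend on $N$.

Unless stated otherwise, results hold for both kinds of recursion.

### 2.4 BSS-Machines

A BSS-machine has a finite program and a tape of real numbers. In one step it shifts the tape, applies a fixed polynomial map to the cells next to the head, or branches on a fixed polynomial inequality in those cells. It is *linear* if all its maps are affine. It has *degree-$k$ branching* if all its inequalities have degree at most $k$.

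## 3 Replacing Soft Attention with Constants

Once the results of all comparisons are fixed, a run of a transformer is a straight-line computation with exponentials. The following definition describes this situation. Let $\mathcal R_m$ be the ring of functions $P(x,y)/D(y)$ on $\mathbb R^n\times\mathbb R_{>0}^m$, where $P$ and $D$ are polynomials and $D$ has no zero in $\mathbb R^m_{>0}$.

**Definition 3.1.** A *chain* is a list $Q_1,\dots,Q_m\in\mathcal R_m$ in which $Q_i$ does not depend on $y_i,\dots,y_m$. It defines analytic maps $q,E\colon\mathbb R^n\to\mathbb R^m$ by
$$q_i(x)=Q_i(x,E(x)),\qquad E_i(x)=e^{q_i(x)}.$$
A *path* consists of a chain, finitely many *tests* $F\in\mathcal R_m$ with prescribed signs, and an answer. A point $x$ *follows* the path if each $F(x,E(x))$ has the prescribed sign. An *exponential decision tree* is a countable set of paths such that every $x\in\mathbb R^n$ follows exactly one of them.

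**Definition 3.2.** The *frozen polynomials* of a path are
$$x\mapsto F(x,y)\qquad\text{and}\qquad x\mapsto c+\sum_{i=1}^m r_iQ_i(x,y),$$
where $F$ is a test, $y\in\mathbb R_{>0}^m$ and $c,r_1,\dots,r_m\in\mathbb R$. The frozen polynomials of a tree are those of its paths.

For a transformer, fixing $y$ turns every attention weight into a constant. A frozen polynomial is then a tested value or an affine combination of scores.

**Lemma 3.3.** *A recursive circuit transformer that decides $L\subseteq\mathbb R^n$ yields an exponential decision tree for $L$. Any recursive circuit transformer that is cut off after $t$ iterations, with unfinished runs rejecting, yields a finite tree. For a feedforward transformer of degree $k\geq1$, all frozen polynomials have degree at most $k$.*

Exponentials can create algebraic boundaries. For example, $e^ae^b-e^c$ vanishes exactly where $a+b=c$. This is why Definition 3.2 includes combinations of scores. The next theorem shows that nothing more can happen, however deeply the exponentials are nested.

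**Theorem 3.4** (Freezing). *Let $F$ be a test of a path, let $W\subseteq\mathbb R^n$ be a patch and let $z\in\mathbb R^n$. If $F(x,E(x))$ vanishes on $W$ but not at $z$, then some frozen polynomial of the path vanishes on $W$ but not at $z$.*

We apply this to the boundary of a decided set. Inside each of the resulting algebraic sets we repeat the argument, and obtain:

**Theorem 3.5.** *A semialgebraic set decided by an exponential decision tree is a union of cells of finitely many frozen polynomials of the tree.*

**Corollary 3.6.** *Let $p$ be an irreducible polynomial that takes both signs. If an exponential decision tree correctly answers whether $p(x)\ge0$ for all $x\in\mathbb Q^n$, then $p$ divides a non-zero frozen polynomial of the tree.*

## 4 Simulating Degree-$k$ Branching with Soft Attention

For the converse, we fix $n$ and $k\ge2$. All transformers in the construction are feedforward transformers of degree $k$ with unmasked soft heads and the integer positional embedding. For $k=2$, they use dot-product attention.

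### 4.1 Multiplying by Attention Weights

We call a function $v\colon\mathbb R^n\to\mathbb R$ *available* if finitely many layers can write $v(x)$ to every position. We call a function *admissible* if it is a polynomial of degree at most $k$ or has the form $v(x)x_l$ with $v$ available.

A soft head that distinguishes the last position from all others multiplies a value by a sigmoid of its score. This multiplication is exact, and it can be repeated.

**Lemma 4.1.** *If $u_1,\dots,u_a$ are admissible, then every polynomial in $\tanh u_1,\dots,\tanh u_a$ is available.*

### 4.2 Finding the Cell

Since $\tanh p$ has the same sign as $p$, the transformer can find the sign class of $x$. Distinguishing the cells within that class may require polynomials of higher degree. We evaluate these exactly, but at the nearby point
$$\tilde x=\big(\tanh(\varepsilon x_1),\dots,\tanh(\varepsilon x_n)\big)/\varepsilon .$$
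Two cells of one sign class can approach each other only at infinity or where a further polynomial of the arrangement tends to zero. The transformer can measure both effects and choose $\varepsilon$ small enough. Together with Section 3, this gives our main result.

**Theorem 4.2.** *Let $k\ge2$ and let $L\subseteq\mathbb R^n$ be semialgebraic. The following are equivalent.*

1. *A recursive feedforward transformer of degree $k$ decides $L$.*
2. *$L$ is a union of cells of finitely many polynomials of degree at most $k$.*
3. *A feedforward transformer of degree $k$ with only soft heads decides $L$ in one iteration. It uses the integer positional embedding and, for $k=2$, dot-product attention.*
4. *A linear BSS-machine with degree-$k$ branching decides $L$.*

By Theorems 3.2 and 5.3 of Ehrmuth [2026], the fourth condition for $k=2$ is equivalent to decidability by a recursive transformer with ReLU networks and leftmost hard dot-product attention.

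**Corollary 4.3.** *Let $k\geq2$ and let $p$ be an irreducible polynomial that takes both signs. A recursive feedforward transformer of degree $k$ can decide $\{p\ge0\}$ if and only if $\deg p\le k$. If $\deg p>k$, no such transformer is correct even on all rational inputs within a bounded number of iterations.*

Thus feedforward transformers with dot-product attention decide neither $y\ge x^3$ nor whether a $3\times3$ determinant is non-negative. The inequality $y\ge x^{k+1}$ separates degree $k+1$ from degree $k$.

## 5 Separating Soft from Hard Attention

### 5.1 Bounding the Number of Iterations

The third condition of Theorem 4.2 fails for hard attention. In bounded time, hard attention only distinguishes sign classes of quadrics, while soft attention also distinguishes their components.

**Theorem 5.1.** *The set of pairs of real $5\times5$ matrices with $XY=I$ and $\det X>0$ is decided in one iteration by a feedforward transformer with soft dot-product attention. No feedforward transformer of degree 2 with only hard heads decides it in a bounded number of iterations.*

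### 5.2 Using One Transformer for All Lengths

A hard head only compares two scores at a time, so the quadrics that it tests have bounded rank. Soft attention can add any number of scores by multiplying their exponentials.

**Theorem 5.2.** *One feedforward transformer with soft dot-product attention and **R**-recursion decides $x_1^2+\dots+x_n^2\ge1$ for all $n$, using $n$ iterations. A recursive feedforward transformer of degree 2 and dimension $d$ with only hard heads cannot decide this set for any $n>3d$.*

## 6 Lower Bounds for Circuit Transformers

Circuit transformers can decide every semialgebraic set, so here the question is how many iterations they need. We call a multiplication *non-scalar* if neither factor is a constant. After freezing, the weighted sums in the heads need no non-scalar multiplications.

**Lemma 6.1.** *Fix a circuit transformer and cut it off after $t$ iterations on inputs of length $n$. Its frozen polynomials have arithmetic circuits of size $\mathcal O((n+t)^3)$. For a causal decoder, the tree can be chosen so that they need only $\mathcal O(n+t)$ non-scalar multiplications.*

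The method of Ben-Or [1983] now applies, although the decoder evaluates quadratically many exponentials. Let $C_n$ be the Chebyshev polynomial of degree $n$.

**Theorem 6.2.** *Let a causal decoder with circuit activation functions correctly answer whether*
$$C_n(x_1)^2+\dots+C_n(x_n)^2\ge\tfrac12$$
*for all $n$ and all $x\in\mathbb Q^n$. Then it needs $\Omega(n\log n)$ iterations in the worst case.*

The left side can be evaluated with $\mathcal O(n\log n)$ arithmetic operations. We also extend a conditional bound of Bürgisser [2004] from algebraic computation trees to soft attention.

**Theorem 6.3.** *If a recursive circuit transformer decides $\operatorname{per}X\ge0$ for all rational matrices in a number of iterations polynomial in the number of entries, then the permanent has polynomial border complexity.*

## 7 Conclusion

At a fixed input length and without a time bound, feedforward transformers decide the same semialgebraic sets with soft and with hard dot-product attention. The limit is set by the degree of the attention function. Table 1 collects the results.

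**Table 1:** Semialgebraic subsets of $\mathbb R^n$ that can be decided

| Heads | Attention | Activation | Iterations | Sets |
|---|---|---|---|---|
| hard | dot-product | feedforward | bounded | a proper subclass of the next row |
| hard | dot-product | feedforward | unbounded | unions of cells of quadrics |
| soft | dot-product | feedforward | one | unions of cells of quadrics |
| mixed | dot-product | feedforward | unbounded | unions of cells of quadrics |
| soft or mixed | degree $k\geq2$ | feedforward | one or unbounded | unions of cells of degree $k$ |

**Other Activation Functions** Theorem 4.2 remains true if the networks may also use sigmoid, tanh, SiLU or ELU gates. Such a gate with input $u$ adds one variable $y_i=e^u$ to the chain. On each path, its output is affine in $u$ once $y_i$ is fixed, so the degree bound of Lemma 3.3 still holds.

**Normalization** The theorem does not extend to normalization. The map $x\mapsto x/\sqrt{1+x^2}$ allows the test $y\ge x/\sqrt{1+x^2}$. Its boundary lies on the irreducible quartic $y^2(1+x^2)=x^2$, so no arc of it lies on a conic. One normalization therefore achieves something that no amount of soft dot-product attention can.

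**Further Research** We have not shown that BSS-machines simulate soft attention with polynomial overhead, even on semialgebraic problems. Our equivalence is also for one input length at a time, and Theorem 5.2 shows that a version for all lengths needs a stronger machine. Finally, GELU activations would require a freezing theorem for the error function.

## A Proofs of Section 3

*Proof of Lemma 3.3.* During a run, record the signs of the following values:

- the inputs of all sign and ReLU gates,
- all differences $a_{ij}-a_{ij'}$ in hard heads,
- the halting coordinate after each iteration and the final trim and value coordinates.

The record is a finite word over $\{-1,0,1\}$ and determines the answer. So there are countably many records, and finitely many if the number of iterations is bounded.

Fix a record. Replace each sign gate by its recorded value, each ReLU gate by the identity or zero, and the weights of each hard head by the constants that the record dictates. The remaining computation is defined for all $x$. It uses ring operations, exponentials of soft scores and divisions by non-empty sums of these exponentials. Write $y_i$ for the $i$-th exponential. Then every computed value belongs to $\mathcal R_m$, the soft scores form a chain and the recorded values are the tests. By induction along the run, a point follows this path if and only if it produces the record.

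Now consider a feedforward transformer and fix $y$. All networks have become affine maps and all attention weights are constants. So every vector is affine in $x$, and every score has degree at most $k$. □

For the next lemma, fix a chain, a patch $W$ and a point $w\in W$. With the logarithm taken coordinatewise, define
$$\Lambda=\{r\in\mathbb Q^m\mid r\cdot q\text{ is constant on }W\},\qquad
\Theta=\{y\in\mathbb R_{>0}^m\mid \log y-q(w)\in\Lambda^\perp\}.$$
Here $\Lambda^\perp\subseteq\mathbb R^m$ is the orthogonal complement. It is defined over $\mathbb Q$, and the rational vectors orthogonal to it are exactly those in $\Lambda$.

**Lemma A.1.** *If $G\in\mathcal R_m$ and $G(x,E(x))=0$ for all $x\in W$, then $G$ vanishes on $W\times\Theta$.*

*Proof.* Choose a basis $b_1,\dots,b_l\in\mathbb Z^m$ of $\Lambda^\perp$. On $W$ we can write
$$q=q(w)+u_1b_1+\dots+u_lb_l,$$
where each $u_j$ is an affine combination of the $q_i$. Suppose that $\sum_js_ju_j$ is constant with $s\in\mathbb Q^l$. Choose $r\in\mathbb Q^m$ with $r\cdot b_j=s_j$ for all $j$. Then $r\in\Lambda$, so $s=0$. Hence Theorem 2.4 applies to $u=(u_1,\dots,u_l)$.

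Define the monomial map $\mu(\zeta)_i=E_i(w)\prod_j\zeta_j^{b_{j,i}}$. Then $\Theta=\mu(\mathbb R_{>0}^l)$, and $E=\mu(e^u)$ on $W$. Let $K$ be the field generated over $\mathbb R$ by the coordinate functions on $W$. As $q_i=Q_i(x,E)$, every $u_j$ lies in $K(e^u)$.

Let $\delta=\dim W$ and let $\rho$ be the generic rank of $du_1,\dots,du_l$. Choose $\delta-\rho$ coordinate functions whose differentials are linearly independent modulo the $du_j$. These coordinates are algebraically independent over $\mathbb R(u,e^u)$. Otherwise one of them would be algebraic over the field generated by $u$, $e^u$ and the others. Differentiating its minimal polynomial and using $de^{u_j}=e^{u_j}du_j$ would then contradict their choice.

By Theorem 2.4, the field $K(e^u)$ therefore has transcendence degree at least $(l+\rho)+(\delta-\rho)=l+\delta$. Since $K$ has transcendence degree $\delta$, the functions $e^{u_1},\dots,e^{u_l}$ are algebraically independent over $K$.

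Write $G=P/D$. Then $P(x,\mu(\zeta))$ is a Laurent polynomial in $\zeta$ over $K$ that vanishes at $\zeta=e^u$. So all its coefficients vanish on $W$, and $G$ vanishes on $W\times\Theta$. □

*Proof of Theorem 3.4.* Assume that every frozen polynomial that vanishes on $W$ also vanishes at $z$. We show by induction on $i$ that some $y\in\Theta$ agrees with $E(z)$ in the first $i$ coordinates. For $i=0$, take $y=E(w)$. Now let $y\in\Theta$ agree with $E(z)$ in the first $i-1$ coordinates.

*Case 1: Some $r\in\Lambda$ has $r_i\ne0$ and $r_{i+1}=\dots=r_m=0$.* Let
$$G=\sum_{j\le i}r_jQ_j-r\cdot q(w).$$
Then $G(x,E(x))=0$ on $W$. By Lemma A.1, the frozen polynomial $G(\cdot,y)$ vanishes on $W$, and hence at $z$. For $j\le i$, the function $Q_j$ does not depend on $y_i,\dots,y_m$, so $Q_j(z,y)=q_j(z)$. This gives
$$r\cdot q(z)=r\cdot q(w)=r\cdot\log y .$$
The terms with $j<i$ agree on both sides and $r_i\neq0$. So $y_i=E_i(z)$.

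*Case 2: There is no such $r$.* Then the $i$-th coordinate on $\Lambda^\perp$ is not a linear combination of the earlier coordinates. Indeed, such a combination could be chosen rational, and it would yield an $r$ as in Case 1. So there is a $v\in\Lambda^\perp$ with $v_1=\dots=v_{i-1}=0$ and $v_i\ne0$. Adding a suitable multiple of $v$ to $\log y$ makes $y_i=E_i(z)$. This keeps $y$ in $\Theta$ and does not change the earlier coordinates.

For $i=m$ we obtain $E(z)\in\Theta$. By Lemma A.1, the frozen polynomial $F(\cdot,E(z))$ vanishes on $W$. By our assumption, it vanishes at $z$. This contradicts $F(z,E(z))\ne0$. □

For $L,Z\subseteq\mathbb R^n$, let $\partial_ZL$ be the set of points of $Z$ at which the characteristic function of $L$, restricted to $Z$, is not locally constant.

**Lemma A.2.** *Let an exponential decision tree decide $L$, let $Z\subseteq\mathbb R^n$ and let $W\subseteq\partial_ZL$ be a patch. Then some frozen polynomial vanishes on $W$ but not on all of $Z$.*

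*Proof.* The tree has countably many test functions $F(x,E(x))$, and they are analytic on $\mathbb R^n$. Each of them vanishes on all of $W$ or on a nowhere dense subset of $W$. By Baire's theorem, there is a $w\in W$ such that every test function that vanishes at $w$ vanishes on $W$.

Consider the path followed by $w$. Those of its tests that are non-zero at $w$ keep their signs in a neighbourhood of $w$. This neighbourhood contains a point $z\in Z$ with the opposite answer, which cannot follow the path. So some test of the path vanishes at $w$, and hence on $W$, but not at $z$. Apply Theorem 3.4. □

*Proof of Theorem 3.5.* Let $L$ be the decided set. We prove the following for every algebraic set $Z\subseteq\mathbb R^n$: there is a finite set $\mathcal P_Z$ of frozen polynomials such that the characteristic function of $L$ is locally constant on $Z\cap\Sigma$ for every sign class $\Sigma$ of $\mathcal P_Z$. The theorem is the case $Z=\mathbb R^n$. By Noetherian induction, we may assume the claim for all proper algebraic subsets of $Z$.

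The set $\partial_ZL$ is semialgebraic, so it is a union of patches $W_1,\dots,W_a$. Lemma A.2 gives frozen polynomials $p_j$ with
$$W_j\subseteq Z_j:=Z\cap\{p_j=0\}\subsetneq Z.$$
Let $\mathcal P_Z=\{p_1,\dots,p_a\}\cup\mathcal P_{Z_1}\cup\dots\cup\mathcal P_{Z_a}$ and let $\Sigma$ be one of its sign classes. If no $p_j$ vanishes on $\Sigma$, then $Z\cap\Sigma$ is disjoint from $\partial_ZL$ and the claim holds. Otherwise $Z\cap\Sigma\subseteq Z_j\cap\Sigma'$ for some $j$ and some sign class $\Sigma'$ of $\mathcal P_{Z_j}$, and the induction hypothesis applies. □

*Proof of Corollary 3.6.* By Fact 2.3(3) and the implicit function theorem, there is a patch $W$ of dimension $n-1$ on which $p$ vanishes with non-zero gradient. Every neighbourhood of a point of $W$ contains rational points with $p>0$ and with $p<0$. So $W$ lies in the boundary of the decided set. By Lemma A.2 with $Z=\mathbb R^n$, a non-zero frozen polynomial vanishes on $W$. The polynomials vanishing on $W$ form a prime ideal of height one that contains $p$. As $p$ is irreducible, it generates this ideal. □

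## B Proofs of Section 4

We repeatedly multiply a value $v$ with $|v|\le C$ by a bit $b$, where $C$ is a constant. A feedforward network can do this, because
$$bv=\operatorname{ReLU}(v-C+Cb)-\operatorname{ReLU}(-v-C+Cb).\tag{1}$$
New values are written to fresh coordinates. Old coordinates are retained, and one coordinate always holds 1.

*Proof of Lemma 4.1.* The positions $1,\dots,n+1$ hold $x_1,\dots,x_n$ and $x_{n+1}=0$. From the positional embedding, the first layer computes at position $i$ the bits $[i=l]$ for all $l\le n+1$. Write $b_i=[i=n+1]$.

Let $\beta_i$ be either 1 or $b_i$. A soft head with scores $a_{ij}=\beta_i\,[j=l]$ returns at position $i$ the value
$$h_l=\frac{x_1+\dots+x_n+(e^{\beta_i}-1)x_l}{n+e^{\beta_i}} .$$
As $\beta_i\in\{0,1\}$, we get $h_l-h_{n+1}=\beta_ix_l\,(e-1)/(n+e)$. Using both choices of $\beta_i$, the second layer writes $x_l$ and $b_ix_l$ to position $i$ for all $l\le n$.

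Let $u$ be admissible. We claim that $b_ju(x)$ is a permitted attention function of the vectors at positions $i$ and $j$.

- If $u=vx_l$, we first make $v$ available. Then $b_ju$ is the product of $v$ at position $i$ and $b_jx_l$ at position $j$.
- If $u$ is a polynomial, write $u=c+\sum_lg_lx_l$ with $\deg g_l\le k-1$. Then $b_ju=cb_j+\sum_lg_l(x)\,(b_jx_l)$, where $g_l$ is applied to the copy of $x$ at position $i$.

These expressions have degree at most $k$. For $k=2$, the coordinate holding 1 makes them bilinear.

Now let $v$ be any bounded available function, and compute $b_jv$ by (1). From this coordinate, a soft head with scores $b_j(2u+\log n)$ returns
$$v\cdot\frac{ne^{2u}}{n+ne^{2u}}=v\cdot\frac{1+\tanh u}{2}$$
at every position. So $v\tanh u$ is available and bounded. Starting from $v=1$, we obtain all monomials in $\tanh u_1,\dots,\tanh u_a$, and then their linear combinations. □

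*Proof of Theorem 4.2.* The implication $3\Rightarrow1$ is trivial, and $1\Rightarrow2$ follows from Lemma 3.3 and Theorem 3.5.

$4\Rightarrow2$. The halting runs of the machine form an exponential decision tree with empty chains. Along a run, all tape cells are affine in $x$, so all tests have degree at most $k$. Apply Theorem 3.5.

$2\Rightarrow4$. Let $L$ be a union of cells of $\mathcal P$. The machine first finds the sign class $\Sigma$ of $x$ by branching. For every open box $B$ with dyadic corners, a table records whether $B\cap\Sigma$ is contained in $L$, is disjoint from $L$, or neither. This table is stored in the digits of a real constant, which a linear machine can read by scaling, comparing and subtracting. The machine enumerates the boxes until it finds one that contains $x$ and has an entry of the first two kinds. Such a box exists, because the characteristic function of $L$ is locally constant on $\Sigma$.

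$2\Rightarrow3$. Let $L$ be a union of cells of $\mathcal P$. By Lemma 4.1, the functions $\tanh p$ with $p\in\mathcal P$ are available, and their signs determine the sign class of $x$. Let $\Sigma$ be a sign class that meets both $L$ and its complement. We construct finitely many available functions whose signs determine membership in $L$ for $x\in\Sigma$.

Let $J\subseteq\mathcal P$ consist of the polynomials that are non-zero on $\Sigma$, and set
$$\eta(x)=\frac12\prod_{p\in J}\tanh^2p(x)\prod_{l=1}^n\big(1-\tanh^2x_l\big).$$
On $\Sigma$ we have
$$0<\eta\le\tfrac12,\qquad \eta\le p^2\ \text{ for }p\in J,\qquad \eta\le\frac1{1+x_l^2}\ \text{ for }l\le n.\tag{2}$$
The function $\gamma(x)=\operatorname{dist}(x,\Sigma\cap L)+\operatorname{dist}(x,\Sigma\setminus L)$ is continuous and semialgebraic. It is positive on $\Sigma$, because both parts are open in $\Sigma$.

The map $x\mapsto(x,(1/p(x))_{p\in J})$ is a homeomorphism from $\Sigma$ onto a closed semialgebraic set. Indeed, the image is given by $p(x)=0$ for $p\notin J$, together with $y_pp(x)=1$ and a weak sign condition on $y_p$ for $p\in J$. By Fact 2.3(2) and (2), there are constants $c,a$ and an integer $\kappa\geq1$ such that on $\Sigma$
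$$\frac{1+|x|^3}{\gamma(x)}\le c\Big(1+|x|^2+\sum_{p\in J}p(x)^{-2}\Big)^a\le c\Big(\frac{n+|J|}{\eta}\Big)^a\le\eta^{-\kappa}.$$
The last step uses $\eta\le\frac12$.

Set $\varepsilon=\eta^\kappa$. This function is available, so the functions $\varepsilon x_l$ are admissible. For $x\in\Sigma$, let $\tilde x_l=\tanh(\varepsilon x_l)/\varepsilon$. From $|\tanh u-u|\le|u|^3/3$ we get
$$|\tilde x-x|\le\varepsilon^2|x|^3/3\le\gamma(x)/3.$$
So $\tilde x$ has distance at most $\gamma(x)/3$ from the part of $\Sigma$ that contains $x$, and distance at least $2\gamma(x)/3$ from the other part. Hence $x\in L$ if and only if $\tilde x$ lies in
$$U=\{z\in\mathbb R^n\mid\operatorname{dist}(z,\Sigma\cap L)<\operatorname{dist}(z,\Sigma\setminus L)\}.$$
The set $U$ is semialgebraic, so membership in it is determined by the signs of finitely many polynomials $g$. The number $\varepsilon^{\deg g}g(\tilde x)$ has the same sign as $g(\tilde x)$. It is a polynomial in $\varepsilon$ and the $\tanh(\varepsilon x_l)$, and so it is available by Lemma 4.1.

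We do this for each of the finitely many sign classes. The last layer applies sign gates to all these functions and computes the answer from the resulting signs. It sets the halting coordinate to 1 and the trim coordinate to $b_i$. □

*Proof of Corollary 4.3.* If $\deg p\le k$, apply Theorem 4.2. Conversely, suppose that a transformer decides the set, or that it is correct on $\mathbb Q^n$ within $t$ iterations. In the second case, cut it off after $t$ iterations. By Lemma 3.3 and Corollary 3.6, $p$ divides a non-zero polynomial of degree at most $k$. □

## C Proofs of Section 5

*Proof of Theorem 5.1.* The entries of $XY-I$ have degree 2. On their common zero set, $\det X$ is continuous and non-zero. So the given set is a union of cells, and Theorem 4.2 gives the first claim.

Suppose that a transformer with only hard heads decides the set in a bounded number of iterations. Its tree is finite and has empty chains. So membership is determined by the signs of finitely many polynomials $p$ of degree at most 2.

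For invertible matrices $U,V$ and $\Delta=\operatorname{diag}(d_1,\dots,d_5)$, expand
$$p\big(U\Delta V,\;V^{-1}\Delta^{-1}U^{-1}\big)=\sum_\lambda c_\lambda(U,V)\,d_1^{\lambda_1}\cdots d_5^{\lambda_5}.$$
The $c_\lambda$ are rational functions, and $\lambda\in\mathbb Z^5$ satisfies $\sum_i|\lambda_i|\le2$. We may ignore any $p$ for which all $c_\lambda$ are zero.

Replacing $U,V$ by $U\Pi,\Pi^{-1}V$ for a permutation matrix $\Pi$ permutes the $d_i$. So the set of $\lambda$ with $c_\lambda\neq0$ is invariant under permutations, and its lexicographically largest element $\lambda^*$ is non-increasing. If $\lambda^*_3$ were non-zero, at least three entries would be non-zero. Hence $\lambda^*_3=0$.

Choose $U,V$ such that $c_{\lambda^*}(U,V)\ne0$ for each of the finitely many $p$. Set $d_i=s^{5^{5-i}}$. Corresponding entries of two exponent vectors differ by at most 4, so the term with $\lambda^*$ has the strictly largest degree in $s$. For large $s$, it exceeds the sum of the absolute values of the other terms. Replacing $d_3$ by $-d_3$ then changes the sign of no $p$, but it changes the sign of $\det(U\Delta V)$. This is a contradiction. □

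*Proof of Theorem 5.2.* Each position $j$ stores its input $x_j$, which is 0 for appended vectors, a pair of numbers and a counter. Every counter is increased at the start of each iteration. In iteration $i\le n$, the sequence has length $N=n+i$, and $i$ is the only position whose index equals its counter. A head with constant scores returns the average position $(N+1)/2$, so all positions know $N$.

We maintain the following invariant. After iteration $i$, only position $i$ holds a non-zero pair $(a,b)$, and
$$0<a,b\le1,\qquad a/b=\exp(x_1^2+\dots+x_i^2-1).$$
At the start of iteration 1, position 1 creates the pair $(1/e,1)$. Each iteration then performs three steps, using (1) to erase values.

1. A head with constant scores copies the pair to all positions, divided by $N$. Call the result $(a',b')$.
2. Position $i$ keeps $(a',0)$, position $N$ keeps $(0,b')$ and all others keep $(0,0)$.
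3. We apply a head whose score is the product of the two stored inputs. As $x_N=0$, it returns $(a'e^{x_i^2},b')/\sum_je^{x_ix_j}$ at position $i$. This becomes the new pair, and all other positions erase theirs.

The invariant is preserved. Position $i$ now computes the bits $[2i=N]$ and $[a\ge b]$, while all other positions set these coordinates to 0. A head with constant scores, followed by sign gates, transfers both bits to position $N$. They become its halting and value coordinates, and its trim coordinate is set to the halting bit. The transformer stops at $i=n$ with the correct answer.

For the lower bound, let $n>3d$. With only hard heads, the chains are empty, so the frozen polynomials are tests or constants. Each test is affine or is a difference $f^{\rm att}(Y_i,Y_j)-f^{\rm att}(Y_i,Y_{j'})$. Such a difference has degree at most 2 in $3d$ affine functions of $x$, so its quadratic part has rank at most $3d$. By Corollary 3.6, some test is a non-zero multiple of the irreducible polynomial $|x|^2-1$. Its quadratic part then has rank $n$, a contradiction. □

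## D Proofs of Section 6

*Proof of Lemma 6.1.* On a fixed path and for fixed $y$, all sign values and attention weights are constants. One iteration then needs $\mathcal O((n+t)^2)$ ring operations and has at most that many scores. This gives the first bound.

In a causal decoder, the computation at a position does not change once its input vector has been appended. We build the tree from the run that performs each such computation only once. It processes at most $n+2t$ vectors per layer: the inputs, the appended vectors and one zero vector for each iteration. After freezing, the result of a head is a linear combination of vectors with constant coefficients. So all vectors are computed with $\mathcal O(n+t)$ non-scalar multiplications.

Each score is a polynomial of bounded degree in two vectors $Y_i,Y_j$. For every vector, we compute all monomials $\alpha(Y_i)$ up to this degree, at constant cost per vector. Any linear combination of scores has the form
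$$\sum_i\sum_\alpha\alpha(Y_i)\cdot\Big(\sum_j\sum_{\alpha'}c_{i,\alpha,j,\alpha'}\,\alpha'(Y_j)\Big)$$
with constant coefficients, where $i$ and $j$ range over the vectors of all layers. This needs $\mathcal O(n+t)$ further non-scalar multiplications. A test in an attention function or in a hard head has the same form. Every other test is a value that has already been computed. □

*Proof of Theorem 6.2.* Let $n\ge3$ and $p=\sum_iC_n(x_i)^2-\frac12$. The leading form of $p$ is a multiple of $\sum_ix_i^{2n}$. This form defines a smooth complex projective hypersurface of positive dimension, so it is irreducible. Hence $p$ is irreducible.

At the $n^n$ points whose coordinates are roots of $C_n$, we have $p=-\frac12$. Between two consecutive roots there is a $\xi$ with $|C_n(\xi)|=1$, and $p\ge\frac12$ on each hyperplane $x_i=\xi$. So $p$ takes both signs, and $\{p\ne0\}$ has at least $n^n$ connected components.

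Suppose that $t$ iterations suffice on $\mathbb Q^n$. By Corollary 3.6 and Lemma 6.1, $p$ divides a non-zero polynomial $g$ that is computed with $s=\mathcal O(n+t)$ non-scalar multiplications. The set $\{g\ne0\}$ is a dense subset of the open set $\{p\ne0\}$, so it also has at least $n^n$ components.

Following Ben-Or [1983], introduce one variable for each non-scalar product and one for $1/g$. Then $\{g\ne0\}$ is the projection of a subset of $\mathbb R^{n+s+1}$ defined by equations of degree at most 2. By Milnor [1964], such a set has at most $2\cdot3^{n+s}$ components. Therefore $n^n\le2\cdot3^{n+s}$, which gives $s=\Omega(n\log n)$ and $t=\Omega(n\log n)$. □

*Proof of Theorem 6.3.* The permanent is irreducible and takes both signs. By Corollary 3.6 and Lemma 6.1, it has a non-zero multiple with circuits of polynomial size. Bürgisser [2004] proved that, in characteristic zero, the border complexity of a factor of a non-zero polynomial $g$ is polynomially bounded in the degree of the factor and the circuit size of $g$. The claim follows. □
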